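\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Carpool: Near-Optimal Coherence Overhead for\\ Load-Balanced Storage under Adaptive Workloads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two hashed copies per object balance a storage system when the workload is independent of the hash functions. We determine the cost of balance when the workload may depend on the state of the system. In our cell-probe model, a front end serves batches of $m$ queries to $N$ objects stored on $m$ servers. Cells have a sufficiently large polylogarithmic width, $m$ is at least polylogarithmic, and the front-end cache is polynomially larger than $m$ and polynomially smaller than $N$.

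Let the load $t$ lie between a large constant and a small multiple of $\log N/\log\log N$. To serve reads with $t$ probes per server, it is necessary and sufficient to modify $(\log N)/t$ cells per write, amortized and up to powers of $\log\log N$. For constant $t$ the answer is $\Theta(\log N)$. The lower bound covers every always-correct mechanism, with any coding, migration or randomization. The upper bound comes from Carpool, a deterministic but non-explicit mechanism that uses polynomial space and lets one physical write update many directories. When all probes are charged, including maintenance, Carpool has amortized load $O(\log^{2/3}N\log\log N)$. This is below the $\Omega(\log N/\log\log N)$ bound of Upfal and Wigderson for mechanisms that store separate copies.
\end{abstract}

\section{Introduction}

A storage service runs only as fast as its busiest server. Extra copies let reads avoid that server, but writes must then keep the copies coherent. The basic question is how much coherence work a given quality of balance requires.

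For workloads that are independent of the data placement, very little is required. A small front-end cache balances one cluster~\cite{fan}. DistCache~\cite{distcache} balances many cache nodes with two hashed copies of each hot object, and so avoids both the imbalance of partitioning and the write cost of full replication. Its theorem concerns a query distribution that is fixed before the hash functions are drawn. Yet the client racks of DistCache know the partition, and replies carry load reports. A workload can therefore come to depend on the placement.

The classical results for such \emph{adaptive} workloads come from shared-memory simulation. Logarithmically many copies give load $O(\log N)$, and mechanisms that store separate copies need $\Omega(\log N/\log\log N)$~\cite{uw,ahmp}. That lower bound does not cover erasure codes or packed indexes. It leaves open whether a general mechanism could keep both the load and the coherence overhead constant.

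We show that none can, and we find the tradeoff that is possible instead. Under the size assumptions of \S\ref{sec:analysis}, our contributions are the following.
\begin{itemize}
\item Every always-correct mechanism with read load $t\le c\log N/\log\log N$ modifies $\Omega(\log N/(t\log 2t))$ cells per write (Theorem~\ref{thm:lower}).
\item Carpool achieves read load $O(t)$ and modifies $O(\log N(\log\log N)^2/t)$ cells per write. The two bounds thus agree up to powers of $\log\log N$ (Theorem~\ref{thm:main}).
\item With every probe charged to its server, Carpool has amortized load $O(\log^{2/3}N\log\log N)$ on every workload (Theorem~\ref{thm:upper}). For this last measure we do not determine the optimal exponent. It lies between $1/2$ and $2/3$.
\end{itemize}

\section{Background and Motivation}

Two familiar designs mark the ends of the tradeoff.

\para{Replication.} Suppose that each object has $a$ copies. A random $1/K$ fraction of the servers holds all copies of about $NK^{-a}$ objects, and an adaptive workload can ask for exactly these. Load $t$ therefore calls for about $\log N/\log t$ copies~\cite{uw}. Accepting a larger load saves very few of them.

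\para{Log-structured storage.} Alternatively, we can append values to a coded log and merge immutable index files of geometrically growing sizes~\cite{bs,lsm}. Writes are then cheap. A read, however, must inspect one index for each of about $\log N$ age scales.

\para{Challenge.} In both designs, one of the two costs is nearly logarithmic. We need to know whether both can be much smaller, and where the limit lies.

\section{Carpool Mechanism Design}

\subsection{Key Idea}

\para{Directories for ranges of ages.} Carpool starts from the log-structured design. For a range of age scales it adds a \emph{directory}, which lists the objects written in that range and lets a read skip it. The frequently changing part of a directory has only $a\ll\log N$ copies. Choosing an object gives the adversary $\log N$ bits of freedom, and aiming at all copies in one directory uses about $a$ of them. On average, an object can therefore defeat only $O((\log N)/a)$ directories.

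\para{One write for many directories.} Updating the directories separately would cost more than replication. However, a directory of old writes can postpone its updates, while a directory of recent writes is short-lived and can be placed anywhere. We place the second \emph{on the cells that the first is waiting to modify}. Repeating this along a chain of directories lets one physical write carry updates for all of them, usually on behalf of different objects.

\subsection{Analysis}\label{sec:analysis}

\para{System model.} There are $N$ objects with $w$-bit values, initially zero, where $w\ge\log N$. Logarithms are binary and $N$ is large. Each of $m$ servers has at most $2^w$ cells of $w$ bits. A front end has a cache of $S$ bits and remembers nothing else between batches. The \emph{state} is the content of the cache and the cells. The mechanism chooses the initial state.

A \emph{batch} consists of reads only or of writes only, to at most $m$ distinct objects. The front end serves it by adaptively probing cells, that is, reading or modifying them. Computation and cache accesses are free. The front end may toss coins, but a read must always return the latest value. The \emph{load} of a batch is the largest number of probes to one server. An adversary issues at most $N$ batches and sees the state before choosing each one.

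\begin{definition}
A mechanism has \emph{read load} $t$ and \emph{coherence overhead} $u$ if, for every adversary that issues $R$ read batches and $W$ write batches,
\[
\mathbb E\Big[\text{total load of the read batches}+\tfrac1m\,(\text{number of cell modifications})\Big]\le tR+uW.
\]
\end{definition}

\para{Goal.} We want the least overhead $u^*(t)$ that permits read load $t$. Constant $t$ means that read throughput grows linearly with $m$. If the adversary could not see the placement, two random copies would make both $t$ and $u$ constant~\cite{sek}.

\para{Step 1: balance forces many writes.} A batch may be decoded jointly, so a probe need not belong to any one object. We first recover a per-object structure. Let $\mathcal C$ be the set of cells, and let $\mathcal C_p$ contain each cell independently with probability $p$.

Fix a reachable state $M$. A set of cells \emph{determines} object $x$ if all reachable states that agree with $M$ on these cells and on the cache give $x$ the same value. Given $H\subseteq\mathcal C$ and a rate $\rho$, a \emph{witness} for $x$ is a possibly empty set $B\subseteq\mathcal C\setminus H$ such that $H\cup B\cup\mathcal C_\rho$ determines $x$ with probability at least $0.99$.

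\begin{lemma}\label{lem:witness}
Let $t,k\ge1$ be integers with $224t^2k\le m\le N$, and let $0<\rho\le1/2$. Suppose that in state $M$ every read batch has an execution of load at most $t$. Then there is a set $H$ of at most $m(2t)^{O(tk)}(w/\rho)^{O(t)}$ cells for which $99\%$ of the objects have $k$ pairwise disjoint witnesses of size at most $14t$.
\end{lemma}

We then show that a typical write must modify a separate cell for each of many witnesses. Appendix~\ref{app:lower} proves the lemma and the resulting bound.

\begin{theorem}\label{thm:lower}
For every $\epsilon>0$ there is $c>0$ with the following property. Let $\log^2N\le m\le N^{1-\epsilon}$ and $S\le N^{1-\epsilon}$. If a mechanism has read load $t\le c\log N/\log w$ and coherence overhead $u$, where $t$ and $u$ are positive integers, then $u\ge c\log N/(t\log 2t)$.
\end{theorem}

\para{Step 2: a matching mechanism.} We describe Carpool in \S\ref{sec:design} and prove the next theorem in Appendix~\ref{app:upper}.

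\begin{theorem}\label{thm:upper}
There is a constant $C$ such that, for $w\ge\log^CN$ and $\log^CN\le m\le N$, there are deterministic mechanisms on $N^{O(1)}$ cells with the following guarantees.
\begin{enumerate}
\item[(a)] For any $1\le t\le\log N$, every read batch has load $O(t)$, and the coherence overhead is $O\big(\frac{\log N}{t}\min\{t,(\log\log N)^2\}\big)$. The cache has $mwN^{o(1)}$ bits.
\item[(b)] Every read batch has load $O(\log^{2/3}N\log\log N)$, and write batches satisfy the same bound amortized. The cache has $mw\log^{O(1)}N$ bits.
\end{enumerate}
\end{theorem}

\para{Step 3: main theorem.} Theorem~\ref{thm:lower} and Theorem~\ref{thm:upper}(a) together give the tradeoff.

\begin{theorem}\label{thm:main}
Fix $\epsilon>0$. Let $\log^CN\le w\le\log^{O(1)}N$, $\log^CN\le m\le N^{1-2\epsilon}$ and $S=N^{1-\epsilon}$. There are constants $t_0,c>0$ such that, for $t_0\le t\le c\log N/\log\log N$,
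\[
\Omega\Big(\frac{\log N}{t\log t}\Big)\ \le\ u^*(t)\ \le\ O\Big(\frac{\log N}{t}\min\{t,(\log\log N)^2\}\Big).
\]
\end{theorem}

\emph{Interpretation.} Linear read throughput costs $\Theta(\log N)$ modified cells per write once the workload can adapt. Beyond that point, load and overhead trade almost inversely. In particular, both can be $(\log N)^{1/2+o(1)}$.

\subsection{Remarks}
\begin{itemize}
\item \textbf{No hot object is involved.} The lower bound asks for each object at most once per batch. It also grants a free cache of $N^{1-\epsilon}$ bits.
\item \textbf{Charging every probe.} A mechanism with amortized load $t$ on all batches has read load and overhead at most $2t$. For polylogarithmic $w$, Theorem~\ref{thm:lower} gives $t=\Omega(\sqrt{\log N/\log\log N})$. Theorem~\ref{thm:upper}(a) does not match this bound, because coherence overhead does not count the cells that a write batch only reads.
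\item \textbf{Scope.} Carpool is an existence result. It uses wide cells, central coordination, and hash functions chosen by the probabilistic method. We make no claim about practical performance.
\end{itemize}

\section{Carpool in Detail}\label{sec:design}

Let $\ell$ be the least power of two with $2^\ell\ge4N$. Fix an integer $a$ with $20\log\ell\le a\le\ell$, and put $\kappa=\ell^8$, $Q=20a$ and $i_0=3a$.

\subsection{System Architecture}

We begin with two building blocks. The first is a standard expander placement, as in~\cite{uw}.

\begin{lemma}\label{lem:place}
Take $n\le N$ servers and $N^{O(1)}$ numbered items. For some $D=\Theta(\ell)$ with $D\ge2\ell$, each item can be given $D$ positions on the servers so that the following hold. Say that a server set $A$ \emph{blocks} an item if it contains more than $D/4$ of its positions.
\begin{enumerate}
\item[(i)] A set of at most $n/256$ servers blocks fewer than $n$ items.
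\item[(ii)] Given $b\le D/2$ and at most $n$ items not blocked by $A$, we can choose $b$ positions of each outside $A$, using no server more than $256b$ times. If $A=\emptyset$, any $b\le3D/4$ is allowed.
\item[(iii)] Any $n$ consecutive items have $O(D)$ positions on each server.
\end{enumerate}
\end{lemma}

\begin{lemma}[Table memory]\label{lem:table}
With $O(m)$ cells of cache we can simulate $N^{O(1)}$ virtual cells for $N^{O(1)}$ operations. Reading $V$ virtual cells in $J$ adaptive rounds adds $O(1+V/m+J/\ell^2)$ to the load of a batch. Each virtual write adds $O(\ell^6/m)$ amortized load.
\end{lemma}

\para{Time.} Each write batch is one \emph{step}, and Carpool sometimes adds empty steps. Step $\tau\ge0$ writes the object set $X_\tau$. \emph{Time} $\tau$ is the moment just before it. A \emph{$y$-block} is an interval of steps $[\beta2^y,(\beta+1)2^y)$ with $\beta$ an integer. At time $\tau$, put
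\[
e_y=(\lfloor\tau/2^y\rfloor-4)\,2^y .
\]
\emph{Scale} $y$ is the interval $[e_{y+1},e_y)$. It consists of at most five completed $y$-blocks. The steps from $e_0$ onward are kept in the cache.

\para{Value log.} The values of a step are divided into groups of $\lceil\ell/a\rceil$. Each group is Reed--Solomon encoded into $D$ cells and placed by Lemma~\ref{lem:place}. Groups wait in the cache until $m$ of them can be written together. By (iii), this costs amortized load $O(a)$ per step. By (ii), any $m$ values with known log positions can be fetched with load $O(\ell/a)$.

\para{Runs.} A \emph{run} is a sorted array of records, packed into table memory. We index the first keys of its cells by a directly addressed trie~\cite{willard}. For every prefix of such a key, one virtual cell names the first and last of these keys with that prefix. Binary search on the prefix length then retrieves any range of $O(\kappa\ell)$ records in $O(\log\ell)$ reads.

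Every completed block has an \emph{index run}, which gives the log position of the last write in the block to each object. Thus one scale can be searched in $O(\log\ell)$ reads.

\para{Nodes.} Let $d$ be a power of two with $2\le d\le\ell$. The \emph{chain of width} $d$ consists of the \emph{nodes} $\nu=[i,j)$ with $j=i+d$ and $i=i_0,i_0+d,\dots,i_0+\ell-d$. Nodes with larger $i$ are \emph{above} those with smaller $i$. Node $\nu$ covers the steps $[e_j,e_i)$. All chains together have fewer than $\ell$ nodes.

Node $\nu$ hashes each object $x$ to a bucket $z_\nu(x)$, one of $Z_\nu=\lfloor m2^j/\kappa\rfloor$. Bucket $z$ has servers $h_\nu(z,1),\dots,h_\nu(z,a)$. For $i\le y<j$, the node keeps a run of the objects in each completed $y$-block, sorted by $(z_\nu(x),x)$.

\para{Directories.} Node $\nu$ has one directory for each $j$-block, which holds the set of objects written in that block. Objects are inserted when their $i$-block ends.

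A directory is divided into \emph{pages}. A page is responsible for the objects of one bucket whose names have a given prefix. Initially each bucket is one page. After $\kappa$ new objects have been inserted into a page, it splits into two according to the next bit. Each page has a directly addressed record in table memory, which contains:
\begin{itemize}
\item whether the page is live or split;
\item its \emph{base list}, the at most $\kappa\ell$ objects that it inherited when it was created;
\item the tokens (defined below) of its $\kappa$ \emph{mailboxes}, one on each of the $a$ servers of its bucket.
\end{itemize}
Mailbox $k$ will hold the first $k$ new objects of the page. The record itself is written only when the page is created or split.

\subsection{Coherence and Updates}

A \emph{token} is the address of an untouched physical cell, together with a payload that has one field per node. A \emph{fresh} token has a new address and an empty payload. Each node $\nu=[i,j)$ applies the following rules separately to each server $s$.
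\begin{enumerate}
\item At the start of a $j$-block, it receives $Q2^j$ tokens from the node above it. The top node uses fresh tokens. The new directory draws on these tokens whenever it creates a page. If it would need more than half of them, $s$ is \emph{exhausted} for that directory, which stops using $s$.
\item When a page receives its $k$th new object, the contents of mailbox $k$ are put in field $\nu$ of that mailbox's tokens. These \emph{loaded} tokens join a FIFO queue. After the last insertion into a directory, all its unloaded tokens join a second FIFO queue.
\item At each time divisible by $2^i$, after the insertions, the node passes exactly $Q2^i$ tokens down. It takes loaded tokens first, then unloaded ones, then fresh ones.
\end{enumerate}
Nodes pass tokens in top-to-bottom order. A token passed by the bottom node is \emph{delivered}: its payload is written into its cell. The actions at time $0$ do not depend on the data and belong to the initial state.

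\begin{lemma}\label{lem:delay}
A token passed down by node $[i,j)$ at time $\sigma$ is delivered by time $\sigma+4\cdot2^i$.
\end{lemma}

Server $s$ is \emph{late} for $\nu$ if loaded tokens remained in its queue after the pass at time $e_i$. It is \emph{unusable} for $\nu$ if it is late, or exhausted for one of the five latest directories of $\nu$. A node is \emph{down} if it has more than $m/4$ unusable servers. These flags are kept in the cache.

Let $U(\tau)$ count the unusable pairs $(\nu,s)$ at time $\tau$. After each write batch, Carpool performs empty steps until $U(\tau)\le24m\ell/a$.

\subsection{Query Handling}

\para{Tests.} A \emph{test} of $x$ at $\nu$ picks a server of bucket $z_\nu(x)$ that is neither unusable nor \emph{busy}. It \emph{fails} if there is none, or if $\nu$ is down. Otherwise the chosen server becomes busy. When $\lfloor m/4\rfloor$ servers are busy, all are freed and a new \emph{phase} begins.

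In each of the five latest directories, the test finds the live page of $x$ by binary search on the prefix length. On the chosen server, a second binary search finds $k$ such that field $\nu$ is filled in mailbox $k$ and empty in mailbox $k+1$. Here mailbox $0$ counts as filled and mailbox $\kappa+1$ as empty. The test returns the base list and mailbox $k$.

The server is not late, so by Lemma~\ref{lem:delay} every mailbox loaded by time $e_i$ has been delivered. These mailboxes form a prefix, and $k$ is at least its length. Hence \emph{a successful test returns every object of the page that was written in the $j$-block before step $e_i$, and only objects that have been inserted.}

\para{Reads.} The objects of a batch search in parallel, each from the newest scale to the oldest, and each stops at the first write it finds. A node is skipped if its test succeeds and does not return $x$. Otherwise the node is \emph{opened}. We use two configurations.
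\begin{itemize}
\item \emph{Tree.} All $\log\ell$ chains are present, so the nodes form a binary tree with single scales as leaves. The cache holds the steps from $e_{i_0}$ onward. After checking the cache, the search starts at the root. Opening a node visits its two children.
\item \emph{Single chain.} One width $d$ is present. The search inspects the first $i_0$ scales and then tests the nodes in order. Opening a node inspects its $d$ scales.
\end{itemize}
A skipped node contains no write to $x$, so the search finds the latest write. If it finds none, the value is zero.

\para{Insertions.} When an $i$-block ends, node $\nu$ tests the objects of each of its steps, starting each step with no busy server. It uses the flags and the value of $e_i$ that were in force during the block. A successful test, together with the runs of the four preceding $i$-blocks that lie in the same $j$-block, gives the exact contents of the object's page. After a failed test, we obtain these contents from the at most $d$ runs that cover the earlier part of the $j$-block.

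The results are sorted by $(z_\nu(x),x)$ and scanned $m$ at a time. For each group of $m$, we compute the splits, fetch the tokens of the new pages in one round, and apply rule~2. Because of the sorted order, only $O(\ell)$ pages must be remembered from one group to the next.

\section{Related Work}

\para{Caching for load balance.} Fan et al.~\cite{fan} and DistCache~\cite{distcache} treat fixed query distributions. Agrawal et al.~\cite{akwz} allow changing request sets chosen by an oblivious adversary. Our lower bound shows that constant-overhead guarantees need some such independence.

\para{Shared memory and codes.} Upfal and Wigderson~\cite{uw} introduced expander placement with majority quorums and proved the lower bound for copies. Alt et al.~\cite{ahmp} reached $O(\log N)$. Their protocols are distributed, whereas we count only probes. Information dispersal~\cite{rabin} underlies our value log, and batch codes~\cite{ikos} address the read-only problem. Postponing writes to a backlogged server resembles hinted handoff~\cite{dynamo}. We do not know of an earlier use of pending writes as the storage of another index.

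\para{Lower bounds.} Our argument combines time windows~\cite{fs}, random sampling of cells~\cite{kt,larsen}, and the spread lemma~\cite{alwz,fknp}. We take the division into heavy, medium and light cells from the memory-checking bound of Boyle, Komargodski and Vafa~\cite{bkv}.

\section{Conclusion}

With polylogarithmic cells and a cache polynomially smaller than the data, the best product of read load and coherence overhead under adaptive workloads is $(\log N)^{1+o(1)}$ throughout the range of Theorem~\ref{thm:main}. The optimal exponent when every probe is charged remains open, as does the case of cells with only $O(\log N)$ bits.

\appendix
\section{Analysis of the Lower Bound}\label{app:lower}

\subsection{Boosting a rare event}

We use the following form of the spread lemma. There is a constant $K$ such that, if a random set $Y\subseteq\mathcal C$ satisfies $\Pr[T\subseteq Y]\le q^{|T|}$ for all $T$, and $Kq\log|\mathcal C|\le p\le1$, then $\mathcal C_p$ contains a set in the support of $Y$ with probability at least $0.99$. This is \cite[Theorem 1.1]{fknp} applied to seven independent samples. We may assume $K\ge6$. Put $\Lambda=2Kw\ge K\log|\mathcal C|$.

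\begin{lemma}\label{lem:boost}
Let $\mathcal E$ be an increasing family of cell sets with $\Pr[\mathcal C_p\in\mathcal E]\ge p^b$, where $0<\Lambda\sqrt p\le1$. Then some set $B$ of at most $2b$ cells satisfies $\Pr[B\cup\mathcal C_{\Lambda\sqrt p}\in\mathcal E]\ge0.99$.
\end{lemma}
\begin{proof}
Let $\phi(B)=\Pr[B\cup\mathcal C_p\in\mathcal E]$, and choose $B$ to maximize $p^{|B|/2}\phi(B)$. Comparison with $\emptyset$ gives $|B|\le2b$. Let $Y$ be $\mathcal C_p\setminus B$ conditioned on $B\cup\mathcal C_p\in\mathcal E$. For $T$ disjoint from $B$, maximality gives
\[
\Pr[T\subseteq Y]=p^{|T|}\phi(B\cup T)/\phi(B)\le p^{|T|/2}.
\]
Now apply the spread lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:witness}}

Put $L=14tk$, $p_1=(\rho/\Lambda)^2$, $p=(p_1/\Lambda)^2$ and $\theta=p^{2t}/64$. Since $p\ge p_1^3$ and $p_1\le1/128$, we have $\theta/2\ge p_1^{7t}$.

For each read batch $X$, let $P(X)$ be the cells probed in an execution of load at most $t$. With the same coins, that execution also occurs in every state that agrees with $M$ on $P(X)$ and on the cache. Hence $P(X)$ determines every object of $X$.

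We begin with $H=\emptyset$ and add witnesses in rounds. Cells that enter $H$ are deleted from all witnesses, which remain witnesses. Let $E(x)$ be the union of the current witnesses of $x$, so $|E(x)|\le L$. Suppose that at least $N/100$ objects have fewer than $k$ witnesses. One round has three steps.

\para{Step 1. Concentrate the old witnesses.} Divide the servers into $16tL\le m$ groups of nearly equal size. Each $E(x)$ lies in a union of $L$ groups, and there are at most $(16et)^L$ such unions. So one union $A$ contains $E(x)$ for all $x$ in a set $\mathcal Y$ of at least $(16et)^{-L}N/100$ deficient objects. Since $A$ has at most $m/(8t)$ servers, every $P(X)$ has at most $m/8$ cells in $A$.

Move to $H$ every cell that lies in $E(x)$ for more than a $1/(16mL)$ fraction of $\mathcal Y$. There are at most $16mL^2$ such cells.

\para{Step 2. Force the reader to avoid them.} Draw $x_1,\dots,x_m$ independently and uniformly from $\mathcal Y$, and let $X$ be the set drawn. For each $j$, the probability that $E(x_j)$ meets some other $E(x_i)$ is at most $1/16$. So with probability at least $1/2$, this happens for at most $m/8$ indices. The remaining sets are disjoint and lie in $A$, so $P(X)$ meets at most $m/8$ of them. In that case $P(X)\cap E(x_j)=\emptyset$ for at least $m/2$ indices.

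\para{Step 3. Extract new witnesses.} For $\Sigma\subseteq\mathcal C$, let $\delta(\Sigma)$ be the fraction of $x\in\mathcal Y$ that are determined by $(H\cup\Sigma)\setminus E(x)$. Take $\Sigma=\mathcal C_p$, independent of $X$. It contains $P(X)$ with probability at least $p^{tm}$. By Step~2, with probability at least $p^{tm}/2$, at least half of the $x_j$ are counted by $\delta(\Sigma)$. Given any $\Sigma$ with $\delta(\Sigma)<\theta$, this event has probability at most $2^m\theta^{m/2}\le p^{tm}/4$. Therefore
\[
\Pr[\delta(\mathcal C_p)\ge\theta]\ge p^{tm}/4\ge p^{2tm}.
\]
Lemma~\ref{lem:boost} gives a set $H'$ of at most $4tm$ cells with $\mathbb E\,\delta(H'\cup\mathcal C_{p_1})\ge0.99\theta$. So for at least a $\theta/4$ fraction of $x\in\mathcal Y$, the set $(H\cup H'\cup\mathcal C_{p_1})\setminus E(x)$ determines $x$ with probability at least $\theta/2\ge p_1^{7t}$.

Apply Lemma~\ref{lem:boost} again for each such $x$. It gives a set of at most $14t$ cells that works at rate $\rho$. We may remove $E(x)$ from this set, because the event ignores those cells. After we add $H'$ to $H$, the set is a new witness, disjoint from the old ones.

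Each round creates at least $(16et)^{-L}\theta N/400$ witnesses, so there are at most $400k(16et)^L/\theta$ rounds. Each adds at most $16mL^2+4tm$ cells to $H$. This gives the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Suppose that $ut\log2t<c\log N$ for a small constant $c$. Put $k=300u$, $b=224t$ and $g=200b$. For $1\le i\le g$, let
\[
J_i=\lceil N^{1-\epsilon/4}/(tm)\rceil\,w^{10i},\qquad n_i=J_itm .
\]
Since $w^t\le N^c$, we have $2n_g\le N/100$.

\para{The adversary.} There are $2J_g$ rounds. A round begins with $t$ write batches, each of which draws $m$ independent uniform objects and sets them to $1$. It ends with $u$ read batches. Each read batch is chosen to maximize, in the current state, the least load of any of its executions. The run has fewer than $N$ batches. Define the cost of a round as its read load plus $1/m$ times its modifications. The expected total cost is at most $4J_gtu$.

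\para{A cheap state.} Choose a round uniformly from the second half. Let \emph{window} $i$ be the $J_i$ rounds that end with it. The chosen round has expected cost at most $4tu$, and window $i$ has expected cost at most $4tuJ_i$. Apply Markov's inequality to the round, and to the average over $i$ of the window costs divided by $J_i$. With probability at least $1/2$, the round costs at most $16tu$, and at least half of the windows modify at most $32un_i$ cells. Call these windows \emph{cheap}.

Some read batch of the round then has load at most $16t$. Let $M$ be the state before it. By the adversary's choice, Lemma~\ref{lem:witness} applies to $M$ with load $16t$ and $\rho=w^{-5}$. Its condition on $m$ holds because $t^2k=O(c^2\log^2N)$. We obtain a set $H$ with $|H|\le mN^{O(c)}\le N^{1-\epsilon/2}$, and $k$ disjoint witnesses of size at most $b$ for $99\%$ of the objects.

\para{A frequency gap.} Let $f(v)$ be the fraction of objects that have cell $v$ in a witness. Then $\sum_vf(v)\le kb$. For window $i$, call $v$ \emph{heavy} if $f(v)>w^5/n_i$, \emph{light} if $f(v)\le w^{-5}/n_i$, and \emph{medium} otherwise. A cell is medium for at most one window. Hence in some cheap window the medium cells have total frequency at most $2kb/g=k/100$.

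Fix that window and write $n=n_i$. Let $\Delta$ be the cells modified between its start and $M$, so $|\Delta|\le32un$. Let $H^*$ consist of $H$ and the at most $kbn/w^5$ heavy cells.

Draw $\Sigma=\mathcal C_\rho$ independently of the run. With probability at least $1/2$, we have $|\Delta\cap\Sigma|\le128un/w^5$, and at most $4kN/100$ witnesses $B$ are such that $H\cup B\cup\Sigma$ does not determine their object. Discard those witnesses. Also discard the at most $kN/100$ witnesses with a medium cell, and the at most $32uN/w^5\le kN/100$ witnesses with a light cell in $\Delta$. At most $12\%$ of the objects lose more than $k/2$ witnesses, and at most $1\%$ have value $1$. So more than $N/2$ objects have value $0$ and keep $k/2$ witnesses.

\para{A short message.} Let $\mu$ list the cache of $M$, and the addresses and contents of $H^*$ and of $\Delta\cap\Sigma$. A cell takes $3w$ bits, $w\le N^c$ and $kb=O(w)$, so $\mu$ has at most $n/100$ bits. The \emph{hybrid} is the state at the start of the window, overwritten by $\mu$. It agrees with $M$ on the cache, on $H^*\cup\Sigma$, and outside $\Delta$.

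A \emph{plan} assigns, to each of at least $N/2$ objects $x$, a list of $k/2$ disjoint sets $B$ of at most $b$ cells, such that:
\begin{enumerate}
\item every reachable state that agrees with the hybrid on the cache and on $H^*\cup\Sigma\cup B$ gives $x$ the value $0$;
\item no cell occurs in the lists of more than $N/(nw^5)$ objects.
\end{enumerate}
The light parts of the surviving witnesses form a plan. So with probability at least $1/4$, the run has a cheap window whose message admits a plan.

\para{Counting modifications.} Whether something is a plan depends only on the starting state of the window, on $\Sigma$ and on $\mu$. Fix a window index, and condition on the chosen round, the starting state and $\Sigma$. For every message of at most $n/100$ bits that admits a plan, fix one plan. These plans are independent of the $n$ objects drawn in the window.

Reveal those objects in order. Call an object \emph{new} for a plan if it has a list, and its list shares no cell with the lists of earlier objects. By property~2, each object is new with conditional probability at least $1/2-kb/w^5\ge0.4$. By Hoeffding's inequality, at least $n/4$ objects are new, except with probability $e^{-0.045n}$. A union bound over messages and windows shows that, with probability $1-o(1)$, this holds for all the fixed plans.

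With positive probability it therefore holds for the plan of the actual message. Each new object has value $1$ in $M$. By property~1, each of its $k/2$ sets contains a cell where $M$ differs from the hybrid, and hence a cell of $\Delta$. These cells are distinct, so $|\Delta|\ge nk/8>32un$. This is a contradiction. \qed

\section{Analysis of Carpool}\label{app:upper}

\subsection{Building blocks}

\begin{proof}[Proof of Lemma~\ref{lem:place}]
Choose all positions independently and uniformly. Fix $q\le n$ items and a set of at most $q/256$ servers. The probability that more than $qD/4$ of their positions lie in the set is at most $2^{qD}256^{-qD/4}=2^{-qD}$. There are $N^{O(q)}$ choices, so for $D$ a large multiple of $\ell$ this almost never occurs. Taking $q=n$ gives (i). A Chernoff bound gives (iii).

For (ii), apply the max-flow min-cut theorem. For every subset $I$ of the items and every server set $A'$, we need $256b|A'|$ plus the number of positions of $I$ outside $A\cup A'$ to be at least $b|I|$. This is clear if $|A'|\ge|I|/256$. Otherwise at least $|I|D/2$ positions lie outside $A\cup A'$, and at least $3|I|D/4$ do if $A=\emptyset$.
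\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
Keep a \emph{master} version of each virtual cell as $D$ timestamped copies, of which every access uses $3D/4$~\cite{uw}. By Lemma~\ref{lem:place}(ii), any $m$ masters can be accessed with load $O(\ell)$. In addition, form $\ell^2$ disjoint groups of $n=\lfloor m/\ell^2\rfloor$ servers, and give each virtual cell $D$ copies in every group.

Writes wait in the cache until there are $m$ of them. We then update their masters, and append a request for each copy to a queue for its server. The queues are arrays in master memory, with their counters in the cache. While some group has more than $n/256$ nonempty queues, we serve one request from each of these, copying the current master. This costs $O(\ell/n)$ load per request. A write creates $O(\ell^3)$ requests, so it costs $O(\ell^6/m)$. Finally, for each group, we cache the fewer than $n$ virtual cells blocked by its servers with nonempty queues.

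A server with an empty queue is up to date. Divide each round of reads into pieces of at most $n$ cells, and assign the pieces to the groups cyclically. By (ii), the uncached cells of a piece can be read from up-to-date servers with load $256$. There are at most $V/n+J$ pieces, which gives the bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:delay}]
Consider one server and a node $[i',j')$, and call a $j'$-block a period. The node receives $P=Q2^{j'}$ tokens per period and has $P$ places per period in which to pass tokens. Let $B_\beta$ count the tokens received before period $\beta$ and not yet passed when it starts. All of these are queued, so
\[
B_{\beta+1}\le\max\{B_\beta-P,0\}+P .
\]
By induction $B_\beta\le P$. During periods $\beta$ and $\beta+1$, these tokens can be overtaken only by loaded tokens of the two new directories. By rule~1 there are at most $P$ of those. The $2P$ places therefore suffice, and every token leaves within three periods of its arrival.

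The nodes below $[i,j)$ have periods $2^i,2^{i-d},\dots$, with $d\ge2$. The total delay is at most $3\cdot2^i\cdot\frac43$.
\end{proof}

\subsection{Few tests fail}

For a set $X$ of objects, let $n_{\nu,s}(X)$ count the pairs $(x,r)$ with $x\in X$ and $h_\nu(z_\nu(x),r)=s$.

\begin{lemma}\label{lem:hash}
The hash functions can be chosen so that the following hold for every set $X$ of at most $m$ objects.
\begin{enumerate}
\item[(i)] Each server equals $h_\nu(z,r)$ for at most $2aZ_\nu/m$ pairs $(z,r)$.
\item[(ii)] $\sum_{\nu,s}(n_{\nu,s}(X)-2a)^+\le4m\ell$.
\item[(iii)] Take any list of $10\ell$ sets of at most $m/4$ servers. Call $(x,\nu)$ \emph{trapped} if all servers of bucket $z_\nu(x)$ lie in the union of two listed sets. Then $O(m\ell/a)$ pairs with $x\in X$ are trapped.
\end{enumerate}
\end{lemma}
\begin{proof}
First choose $h_\nu$ at random, and note that $Z_\nu\ge m4^a$. A Chernoff bound gives (i). Let $Y_A(z)$ count the indices $r$ with $h_\nu(z,r)\in A$. The variable $2^{Y_A(z)}$ lies in $[1,2^a]$ and has mean at most $e^{a|A|/m}$. By Hoeffding's inequality, its average over $z$ exceeds its mean by $1$ with probability at most $e^{-2m}$. So we can fix $h_\nu$ such that, for all server sets $A$,
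\begin{equation}\label{eq:mgf}
\mathbb E_z\,2^{Y_A(z)}\le2e^{a|A|/m}.
\end{equation}
Now choose all $z_\nu(x)$ independently and uniformly. There are at most $2^{m\ell}$ sets $X$.

If (ii) fails, there are sets $A_\nu$ for which $Y=\sum_{x\in X}\sum_\nu Y_{A_\nu}(z_\nu(x))$ exceeds $2a\sum_\nu|A_\nu|+4m\ell$. By \eqref{eq:mgf}, $\mathbb E\,2^Y\le2^{m\ell}e^{a\sum_\nu|A_\nu|}$, so this has probability at most $2^{-3m\ell}$. There are at most $2^{2m\ell}$ choices of $X$ and the sets $A_\nu$.

For (iii), fix $X$ and the list. By \eqref{eq:mgf} and $a\ge20\log\ell$, each pair is trapped with probability at most $(10\ell)^2\cdot2e^{a/2}2^{-a}\le2^{-a/8}$, independently of the others. There are at most $2^{12m\ell}$ choices of $X$, the list and a set of pairs. So the probability that $104m\ell/a$ pairs are ever trapped is at most $2^{-m\ell}$.
\end{proof}

\begin{lemma}\label{lem:late}
For $T\le2^\ell$, we have $\sum_{\tau<T}U(\tau)\le12Tm\ell/a$.
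\end{lemma}
\begin{proof}
Fix $\nu=[i,j)$ and $s$. Call $(n_{\nu,s}(X_\tau)-2a)^+$ the \emph{excess} of step $\tau$.

Take a maximal sequence of $y$ consecutive passes that leave loaded tokens queued. The corresponding $y2^i$ steps loaded more than $Qy2^i\ge4ay2^i$ tokens, so their excess is at least $2ay2^i$. These passes make $s$ late at $y2^i$ times.

By Lemma~\ref{lem:hash}(i), the initial pages of a directory take at most $2a2^j$ tokens on $s$. A split follows $\kappa$ insertions into one bucket and creates $2\kappa$ mailboxes there. So splits take at most $2\sum_\tau n_{\nu,s}(X_\tau)$ tokens, where the sum is over the inserted steps. Exhaustion requires more than $10a2^j$ tokens, and hence excess at least $2a2^j$. It makes $s$ unusable at no more than $5\cdot2^j$ times.

Thus the number of times at which $s$ is unusable is at most $3/a$ times its total excess. Now sum over $(\nu,s)$ using Lemma~\ref{lem:hash}(ii).
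\end{proof}

\para{Empty steps.} Each added step has $U(\tau)>24m\ell/a$. By Lemma~\ref{lem:late}, added steps make up at most half of any prefix of the steps. So $W$ write batches lead to at most $2W<2^\ell$ steps.

\para{Failures in a read batch.} When a read batch arrives, at most $96\ell/a$ nodes are down. The batch performs at most $m\ell$ tests, in at most $6\ell$ phases. List the final busy sets of the phases, and the unusable sets of the nodes that are not down. Every failure at such a node is trapped by this list. So the batch has $O(m\ell/a)$ failures.

\para{Failures in insertions.} The flags of a node $[i,j)$ are constant on each $i$-block. The tests for step $\tau$ therefore find a node down exactly when it was down at time $\tau$. By Lemma~\ref{lem:late}, this causes $O(Tm\ell/a)$ failures in $T$ steps. For the other failures, list the unusable sets and the at most six busy sets that each node uses for $X_\tau$. Lemma~\ref{lem:hash}(iii) again gives $O(m\ell/a)$ failures per step.

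\subsection{Proof of Theorem~\ref{thm:upper}}

\para{Bookkeeping.} Token supplies and queues are packed arrays in table memory. Their counters and partly filled last cells stay in the cache. Runs are built by merging. The unloaded tokens of a finished directory are found by sorting a log of its loaded tokens. Scans and merges read $m$ cells per round.

Per step, amortized, this work and the sorting of insertions handle $m\ell^{O(1)}$ records of $\ell^{O(1)}$ bits each. The exponents do not depend on $C$. For large $C$, every record fits in a cell, and the work touches $O(m/\ell^7)$ virtual cells per step, tries included. Rounding up to whole cells is negligible, because $m\ge\log^CN$ and nodes act at most once in $2^{i_0}\ge\ell^{60}$ steps.

Each node creates $O(m/\kappa)$ pages per step, where the initial pages of a directory are charged to the preceding $j$-block. A page costs $O(1)$ virtual writes and $O(a)$ virtual reads. Bookkeeping and tests use $O(\ell\log\ell)$ rounds per step. By Lemma~\ref{lem:table}, bookkeeping has amortized load $O(1)$ per step, and so modifies $O(m)$ cells per step.

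\para{Deliveries and tests.} Each chain delivers $Q=O(a)$ tokens per server per step, however many nodes it has. A test makes $O(\log\ell)$ virtual reads and $O(\log\ell)$ mailbox probes. A server handles at most one test per phase. Hence $V$ tests have load $O((1+V/m)\log\ell)$.

If a successful test in a read returns $x$, then the latest write to $x$ lies in that node, because all newer steps have been excluded. This happens at most once per object and chain.

\para{Part (a).} For $t<\log^2\ell$, keep $D$ copies of each object. Reads have load $256$ by Lemma~\ref{lem:place}(ii), and a write modifies $O(\ell)$ cells.

For larger $t$, use the tree with $a=\lceil20\ell\log\ell/t\rceil$. A read batch opens $O(m\ell/a+m\log\ell)$ nodes, and each opening causes two visits. Its load, including the fetch of the values, is $O((\ell/a+\log\ell)\log\ell)=O(t)$. It modifies nothing. A step modifies $O(ma\log\ell)$ cells amortized, so the overhead is $O(\ell\log^2\ell/t)$. The cache has $mw2^{3a}\ell^{O(1)}=mwN^{o(1)}$ bits, since $a=O(\ell/\log\ell)$.

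\para{Part (b).} Use a single chain with $d=\Theta(\ell^{1/3})$ and $a=\lceil\ell^{2/3}\rceil$. On average over its objects, a read batch searches $3a$ initial scales, performs at most $\ell/d$ tests, and searches $O(d(1+\ell/a))$ scales in opened nodes. Its load is
\[
O\big((a+\ell/d+d\ell/a+d)\log\ell\big)=O(\ell^{2/3}\log\ell).
\]
A step has amortized load $O(a)$ for values and deliveries, $O((\ell/d)\log\ell)$ for tests, and $O((\ell/a)\,d\log\ell)$ for the run lookups after failed tests. This is again $O(\ell^{2/3}\log\ell)$. The cache and all working space take $mw\ell^{O(1)}$ bits. \qed

\end{document}
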